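# Frequency Regulation with Thermostatically Controlled Loads: Persistent Synchronization and a Sharp Worst-Case Diversity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kasis and Lestas proposed a deterministic scheme in which thermostatically controlled loads (TCLs) switch when the grid frequency crosses given thresholds. Their main theorem asserts that, under a small-gain design condition and irrational period ratios, a large population leaves the frequency arbitrarily close to nominal over arbitrarily long intervals. We show that this assertion is false and determine how much load diversity repairs it. We work in their noise-free single-bus model. For every admissible generation model and any safety margin in the design condition, we construct populations in which a fixed fraction of the loads synchronizes permanently, from every initial condition and for an open set of periods. We then consider $N$ loads with a fixed number $K\ge2$ of threshold levels, whose cycling rates differ pairwise by at least $w/N$, with $w$ small. Under the design condition, a quiet interval occurs within time $O(w^{-K})$ of the initial transient if $Nw^{K-1}$ is large. A cascade of echoes shows that this waiting time is optimal in the worst case, and that oscillations can last forever if $Nw^{K-1}$ is small.

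## I. Introduction

**Motivation and literature review:** A population of TCLs can counter a frequency disturbance almost immediately. However, each TCL is an oscillator, and a shared frequency signal can align the cycles. This risk was identified in [3] for the frequency-dependent thermostats of [2], and randomized switching was proposed there to remove it.

An alternative is to rely on differences between appliances. For set-point control, the studies [4], [5] indicate numerically that a little heterogeneity is enough. The relaxation of a heterogeneous ensemble without grid feedback is analyzed in [6].

The closest work is that of Kasis and Lestas [1], who give a closed-loop guarantee for threshold switching. Their only diversity requirement is that all period ratios be irrational. They leave open how long one must wait for the frequency to settle [1, Remark 2]. We are not aware of a later bound on this time, or of a counterexample to their guarantee.

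**Contribution:** We prove three results for the model of [1].

1. The main theorem of [1] fails. For suitable loads and an open set of periods, every solution ends in a persistent oscillation whose amplitude is bounded below independently of $N$ (Theorem 1). Neither a larger safety margin nor a condition satisfied by almost all periods can restore the guarantee.

2. Suppose the design condition holds with $K$ threshold levels and the cycling rates are $w/N$ apart, where $w\le1$. After the initial transient, the integral of the squared frequency deviation over a horizon $h$ is at most a constant times
$$\min\Big\{h,\ w^{-K}+\frac{h}{Nw^{K-1}}\Big\}$$
(Theorem 2).

3. For each fixed $K\ge2$, large $N$ and $h$, and small $w$, suitable designs and initial conditions attain this bound up to a constant (Theorem 3). The critical gap between rates is therefore of order $N^{-K/(K-1)}$. Above it, the worst-case waiting time is of order $w^{-K}$, compared with $O(w^{-1})$ without feedback.

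The lower bounds are worst-case results. They use groups of loads with a common threshold and a small temperature guard, and their constants can be very small.

Several ingredients are known. Pulse entrainment is classical [7], and entrainment of TCLs by an external signal is studied in [8]. Echoes occur in oscillator populations [9] and form cascades in plasmas [10]. The periodic rephasing of a comb of frequencies is used in optical memories [11]. Our construction nests such combs so that, in closed loop and without external input, the echoes of each group of loads reset the next group.

**Paper structure:** Sections II–IV fix the notation and the models. Section V states the main results, Section VI gives an example with slow loads, and Section VII concludes. The remaining proofs are in the appendix.

## II. Notation

We write $\mathbb T=\mathbb R/\mathbb Z$ and $e(x)=\exp(2\pi\mathrm ix)$, and $\|x\|$ is the distance from $x$ to $\mathbb Z$.

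The *width* of a finite family in $\mathbb T$ is the length of the shortest closed arc containing it. If the members are displaced by amounts that lie in an interval of length $a$, the width grows by at most $a$.

Constants hidden in $\lesssim$, $\gtrsim$ and $O(\cdot)$ are independent of $N$, $w$, time and the solution.

## III. Power system model

The model of [1] is the swing equation
$$M\dot\omega=-p^L+p^M-D\omega-\frac1N\sum_{j=1}^N\sigma_j .$$
Here $\omega$ is the frequency deviation, $p^L$ is constant, and $p^M$ is the output of a linear system driven by $\omega$. The variable $\sigma_j\in\{0,1\}$ is the state of load $j$. The loads have equal magnitudes, whose sum is our unit of power.

Let $\alpha_j$ be the duty cycle of load $j$. In deviations from equilibrium,
$$\dot z=Az+Bu,\qquad \omega=Cz,\qquad u=\frac1N\sum_j(\sigma_j-\alpha_j),\tag{1}$$
where $C=[1\ 0\ \cdots\ 0]$ and $CB=-1/M$. We keep the assumption of [1] that the system is stable and has secondary control.

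**Assumption 1.** $A$ is Hurwitz and $CA^{-1}B=0$.

Let $g(t)=Ce^{At}B$, let $G$ be its Laplace transform, and put $L=\int_0^\infty|g|$.

## IV. Thermostatically controlled loads

### A. Rates and phases

The temperature of load $j$ obeys
$$\dot T_j=-k_j(T_j-\hat T_j+\lambda_j\sigma_j),\qquad \hat T_j-\lambda_j<\underline T_j<\overline T_j<\hat T_j,\tag{2}$$
where $\lambda_j$ includes the load magnitude. The thermostat switches ON at $\overline T_j$ and OFF at $\underline T_j$.

We call $(\hat T_j,\lambda_j,\underline T_j,\overline T_j)$ the *type* of the load. It determines $\alpha_j$. The *rate* $\nu_j$ is the reciprocal of the period. It is proportional to $k_j$, so every type can be given any rate.

A state with $T_j\in[\underline T_j,\overline T_j]$ has a *phase* $x_j\in\mathbb T$. This is the fraction of a period that the uncontrolled load needs to reach the state after switching ON. A load is *free* on a time interval if its phase rotates there at speed $\nu_j$ without jumps.

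The diversity assumption of [1] is the following.

**Assumption 2.** $\nu_j/\nu_l$ is irrational whenever $j\ne l$.

We compare it with a quantitative condition.

**Definition 1.** The rates are *$w$-separated* if $|\nu_j-\nu_l|\ge w/N$ whenever $j\neq l$.

### B. Periodic response

Let $q$ be the indicator of $[0,\alpha)\subset\mathbb T$, with Fourier coefficients $q_n$. A free load of unit magnitude, duty cycle $\alpha$ and rate $\nu$ produces, at phase $x$, the steady-state frequency deviation
$$\varphi(x;\nu)=\int_0^\infty g(s)\,[q(x-\nu s)-\alpha]\,ds=\sum_{n\ne0}q_nG(2\pi\mathrm in\nu)\,e(nx).\tag{3}$$
The coefficients are $O(n^{-2})$, uniformly in $\alpha$ and in $\nu\ge\nu_{\min}>0$. Thus $\varphi$ is jointly continuous. Note also that $q_1\neq0$.

Our examples are built from one reference type.

**Assumption 3.** A reference type and an open interval $I\subset(0,\infty)$ satisfy:

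(i) $r:=(\hat T-\underline T)/(\underline T-\hat T+\lambda)<1$;

(ii) for each $\nu\in I$, the function $|\varphi(\cdot;\nu)|$ has exactly one maximizer on $\mathbb T$.

Part (i) says that the load cools faster than it warms, and it implies $\alpha<1/2$. The assumption places no further restriction on the power system.

**Proposition 1.** Under Assumption 1, every type with $r<1$ satisfies Assumption 3(ii) at all sufficiently high rates.

Section VI shows that arbitrarily slow loads can satisfy it as well.

We also use the *mirrored type*, in which $\hat T$ is replaced by $\underline T+\overline T+\lambda-\hat T$. It is again a cooling load of the form (2). The reflection $(T,\sigma)\mapsto(\underline T+\overline T-T,\,1-\sigma)$ turns it into a reference load with the same $k_j$.

## V. Limits of frequency control with thermostatic loads

### A. Control scheme

In the scheme of [1], load $j$ has a threshold $\theta_j>0$ and a guard $\epsilon_j\in(0,(\overline T_j-\underline T_j)/2)$. Its update rule is
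$$\sigma_j^+=\begin{cases}1,& T_j\ge\overline T_j,\ \text{ or }\ \omega\ge\theta_j\text{ and }T_j\ge\underline T_j+\epsilon_j,\\ 0,& T_j\le\underline T_j,\ \text{ or }\ \omega\le-\theta_j\text{ and }T_j\le\overline T_j-\epsilon_j,\\ \sigma_j,&\text{otherwise.}\end{cases}\tag{4}$$

Solutions are the maximal hybrid solutions of [1]. At a jump, (4) is applied to all loads at once. Flow is forbidden whenever (4), read with strict inequalities, would change some $\sigma_j$. Solutions exist for all time and have locally finitely many jumps [1, Lemma 1], but need not be unique. Each temperature enters its band in finite time and stays there. After that, load $j$ is free while $|\omega|<\theta_j$.

Put $\zeta_j=\max(\alpha_j,1-\alpha_j)$.

**Design condition 1** (slack $\delta>0$, margin $\mu\ge1$). For every $j$,
$$\theta_j\ge\delta+\frac{\mu L}{N}\sum_{l:\ \theta_l\le\theta_j}\zeta_l.\tag{5}$$

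For $\mu=1$ this is the design condition of [1]. Theorem 2 of [1] asserts that, under it and Assumptions 1–2, as $N\to\infty$ every solution has an interval of any prescribed length on which $|\omega|$ is below any prescribed tolerance. Our examples instead satisfy
$$\max_{t\le s\le t+\hat\tau}|\omega(s)|\ge c,\tag{6}$$
with $c$, $\hat\tau$ and $\delta$ independent of $N$.

### B. Synchronization from every initial condition

**Theorem 1.** Let Assumptions 1 and 3 hold, and let $\mu\ge1$ and $\eta_0>0$. There are thresholds $\theta_1>\theta_2$, a guard $\epsilon$ and constants $m,\delta,c,\hat\tau>0$ with the following property.

For every sufficiently large $N$, one can give $N$ loads these thresholds and the reference or mirrored type so that (5) holds. Moreover, there is a nonempty open set $U_N\subset I^N$ such that, for every rate vector in $U_N$, every solution satisfies the following at all sufficiently large $t$:

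(i) the phases of the $\lfloor mN\rfloor$ loads with threshold $\theta_2$ have width at most $\eta_0$;

(ii) inequality (6) holds.

Almost every vector in $U_N$ satisfies Assumption 2. Restarting a solution at a late time gives one that satisfies (6) for all $t\ge0$, which contradicts [1, Theorem 2]. The feedback causes this oscillation: without it, the same loads have demand variance below $1/N$ by [1, Theorem 1].

**Remark 1.** The proof in [1] removes groups of loads from the feedback loop one after another. Each group is meant to disperse during a quiet interval of the preceding groups. Both the length of that interval and the dispersal time depend on $N$, and Assumption 2 does not compare them. In Theorem 1 the first group realigns, and resets the second, before the second can disperse.

### C. The required diversity

Define
$$\mathcal E_K(N,w,h)=\min\Big\{h,\ w^{-K}+\frac{h}{Nw^{K-1}}\Big\}.\tag{7}$$

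**Theorem 2.** Let Assumption 1 and (5) hold. Consider loads of arbitrary types with $w$-separated rates $\nu_j\ge\nu_{\min}>0$, where $0<w\le1$. Suppose that the thresholds take at most $K$ values, or else put $K=\lceil2L/\delta\rceil$.

Let $t_s$ be a time from which on all temperatures are in their bands and $|e^{At}z(0)|\le\delta/4$. Then
$$\int_t^{t+h}\omega^2\lesssim\mathcal E_K(N,w,h)\qquad(t\ge t_s,\ h\ge0).$$
The constant depends only on (1), $\nu_{\min}$, $\delta$ and $K$.

**Corollary 1.** In this setting, for all $\bar\omega,\hat\tau>0$ there is a constant $\bar c$, independent of $N$ and $w$, with the following property. If $Nw^{K-1}\ge\bar c$, every interval of length $\bar c\,w^{-K}$ after $t_s$ contains an interval of length $\hat\tau$ on which $|\omega|\le\bar\omega$.

The next theorem shows that none of these exponents can be improved.

**Theorem 3.** Let Assumptions 1 and 3 hold, and fix $K\ge2$ and $\mu\ge1$. There are $K$ thresholds, a guard $\epsilon$ and constants $\delta,c,\hat\tau>0$ with the following property.

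For all $N\ge1/c$ and $0<w\le c$, there are $N$ loads of reference or mirrored type, with these thresholds and with $w$-separated rates in $I$, that satisfy Assumption 2 and (5). From a nonempty open set of initial conditions, on which one may take $t_s=0$, every solution satisfies:

(i) inequality (6) for all $t\ge0$, if $Nw^{K-1}\le c$;

(ii) inequality (6) for $0\le t\le c\,w^{-K}$, in all cases;

(iii) $\int_0^h\omega^2\ge c\,\mathcal E_K(N,w,h)$ for all $h\ge2\hat\tau$, in all cases.

**Remark 2.** The smallest gap among $N$ rates in a bounded interval is $O(1/N)$. A guarantee covering all designs needs almost this much. For each fixed $\delta$, a gap of $N^{-1-o(1)}$ suffices by Corollary 1. For each $a>0$, a gap of $N^{-1-a}$ does not: take $w=N^{-a}$ and $K>1+1/a$ in Theorem 3.

## VI. An example with slow loads

Consider $\dot\omega=p-3\omega-u$, $\dot p=-2\omega$, which satisfies Assumption 1. Its step response is $e^{-2t}-e^{-t}$. Take a load with ON and OFF times $t_{\rm off}>t_{\rm on}\ge\ln3$, and let $P=t_{\rm on}+t_{\rm off}$.

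Summing the responses to all past switches shows that, at time $t$ into the ON stroke,
$$\varphi=\beta_2e^{-2t}-\beta_1e^{-t},\qquad \beta_n=\frac{1-e^{-nt_{\rm off}}}{1-e^{-nP}}.$$
The only critical point is a minimum at $e^{-t}=\beta_1/(2\beta_2)\in(1/3,1/2)$, which lies inside the stroke. On the OFF stroke the sign is reversed and $t_{\rm on},t_{\rm off}$ are exchanged. Hence $\varphi$ has one local minimum and one local maximum, with
$$\min\varphi=-\frac{\tanh(t_{\rm off}/2)}{4\tanh(P/2)},\qquad \max\varphi=\frac{\tanh(t_{\rm on}/2)}{4\tanh(P/2)}.$$
Their moduli differ, so Assumption 3(ii) holds.

For instance, $(\hat T,\lambda,\underline T,\overline T)=(18,33,3,6)$ has $r=5/6$, and its mirrored type has ambient temperature $24$. For $k\in(2\cdot10^{-4},10^{-3})$ we have $t_{\rm on}=k^{-1}\ln(7/6)>\ln3$. Theorems 1 and 3 therefore apply to this power system with all thermal parameters in the ranges of [1, Table I].

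For loads this slow the two moduli are extremely close. The thresholds and amplitudes produced by our proof are then far below practical values.

## VII. Conclusion

A small-gain condition and irrational period ratios do not prevent TCLs from synchronizing. With $K$ threshold levels, the worst-case gap needed between cycling rates is of order $N^{-K/(K-1)}$, and each level can multiply the waiting time by a factor of order $1/w$. We have not determined how much of this behavior survives thermal noise, unequal thresholds within a group, or rates sampled from a fixed smooth density.

## Appendix

Let $\omega_0(t)=Ce^{At}z(0)$. For a set $\mathcal S$ of loads, put
$$\omega_{\mathcal S}(t)=\frac1N\int_0^tg(s)\sum_{j\in\mathcal S}(\sigma_j(t-s)-\alpha_j)\,ds.$$
For a partition into *layers* $\mathcal N_1,\dots,\mathcal N_K$ we write $\omega_i=\omega_{\mathcal N_i}$, so that $\omega=\omega_0+\dots+\omega_K$. We always have
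$$|\omega_{\mathcal S}|\le\frac LN\sum_{j\in\mathcal S}\zeta_j,\qquad |\dot\omega_{\mathcal S}|\le|g(0)|+\int_0^\infty|\dot g|.\tag{8}$$
If the loads in $\mathcal S$ are free on $[t_0,t]$, and $\varphi^{(j)}$ is the response (3) of load $j$, then
$$\Big|\omega_{\mathcal S}(t)-\frac1N\sum_{j\in\mathcal S}\varphi^{(j)}(x_j(t))\Big|\le2\int_{t-t_0}^\infty|g|.\tag{9}$$

We also use the following *peak bound*. If a uniformly Lipschitz function has modulus $\gtrsim1$ somewhere in an interval of length $\gtrsim1$, then its square has integral $\gtrsim1$ over that interval.

*Proof of Proposition 1:* Integration by parts shows that the periodic state response $Z$ of (1) to the input $q(\nu t)-\alpha$ is $O(1/\nu)$. Since
$$\tfrac{d}{dt}\varphi(\nu t;\nu)=CAZ(t)-(q(\nu t)-\alpha)/M,$$
for large $\nu$ the response strictly decreases on $[0,\alpha]$ and strictly increases on $[\alpha,1]$. It has mean zero, so it remains to show that $\varphi(0;\nu)+\varphi(\alpha;\nu)\ne0$.

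Let $S(t)=\int_0^tg=CA^{-1}e^{At}B$ and $P=1/\nu$. By (3), this sum equals
$$\sum_{n\ge0}\big[S((n+\alpha)P)-S((n+1-\alpha)P)\big]=CA^{-1}(\mathrm{Id}-e^{AP})^{-1}(e^{\alpha AP}-e^{(1-\alpha)AP})B.$$
The right side is meromorphic in $P\in\mathbb C$.

The function $S$ is a nonzero decaying exponential polynomial, so $\limsup_{t\to\infty}t^{-1}\ln|S(t)|=-\vartheta$ with $0<\vartheta<\infty$. As $P\to\infty$, the terms other than $S(\alpha P)$ sum to $O(e^{-\vartheta'(1-\alpha)P})$ for every $\vartheta'<\vartheta$. Since $\alpha<1/2$, they cannot cancel $S(\alpha P)$ identically. The meromorphic function is therefore nonzero, and its zeros do not accumulate at $P=0$. ∎

### A. Response to one-sided commands

Consider a group of reference loads with temperatures in the band, a common threshold $\theta$ and a common guard $\epsilon$.

For an OFF phase $x\in[\alpha,1]$, let $\iota(x)\in[0,\alpha]$ be the ON phase with the same temperature. Then $\iota(\alpha)=\alpha$ and $\iota(1)=0$. Comparing the two speeds in (2) gives $-r\le\iota'<0$.

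Let $\alpha+p$ be the OFF phase with temperature $\underline T+\epsilon$. We have $p\to0$ as $\epsilon\to0$, and we assume $p\le1/4$.

While $\omega>-\theta$, the phases rotate freely except at jumps with $\omega\ge\theta$, which we call *kicks*. A kick applies to every phase the same map
$$\Phi(x)=x\ \text{ on }[0,\alpha+p),\qquad \Phi(x)=\iota(x)\ \text{ on }[\alpha+p,1).$$
Its only discontinuity on $\mathbb T$ is at $\alpha+p$. We take phases to be right-continuous in time. Whenever $\omega>\theta$, they all lie in $[0,\alpha+p]$.

**Lemma 1.** Let the rates of the group lie in an interval of length $W$, and let $\omega>-\theta$ throughout the times considered.

(i) The width $\ell$ of the phases satisfies
$$\ell(t)\le\max\{\ell(t_0),\,2p/(1-r)\}+W(t-t_0)\qquad(t\ge t_0),$$
as long as the right side is at most $1/4$.

(ii) Let $0<\gamma<\min(\alpha,1/8)$, $\xi=(1-r)\gamma/4$ and $J\ge J_0:=\lceil1/\gamma\rceil$. Let the rates lie in $[(1-\gamma)v,(1-\gamma)v+W]$, where $W<\xi v$. Suppose that $\omega>\theta$ at the times $t_n=t_0+n/v$, $0\le n\le J$. Suppose also that $\omega<\theta$ at all points of $[t_0,t_J]$ at distance at least $\xi/v$ from these times. Then, whatever the initial phases,
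$$\ell(t_J)\le r^{J-J_0}+\frac{W}{(1-r)v}.$$

*Proof:* (i) Rotation increases the width at speed at most $W$. A kick is 1-Lipschitz on an arc that does not cross the discontinuity.

If an arc $[x',x'']$ of length $\ell\le1/4$ satisfies $x'<\alpha+p\le x''$, its image lies in
$$[\min\{x',\,\alpha-r(x''-\alpha)\},\ \alpha+p].$$
This arc has length at most $\max\{\ell,2p+r\ell\}$. Hence no kick increases $\max\{\ell,2p/(1-r)\}$.

(ii) Rescale time so that $v=1$. Take one load, with rate $1-\gamma'$, where $\gamma-\xi<\gamma'\le\gamma$. Let $X_n\in[0,\alpha+p]$ be its phase at $t_n$.

During $(t_n,t_n+\xi]$ the phase stays in $[0,1)$, and kicks can only lower it. The load is then free until $t_{n+1}-\xi$. At that time its phase, reduced by one full turn, is at least $-\gamma-2\xi>-1/4$.

If no further kick moves it, it reaches at most $X_n-\gamma'$ by time $t_{n+1}$. In particular, a kick in this last window can move it only while it is negative. In that case
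$$X_{n+1}\le r(\gamma+2\xi)+\xi\le\gamma-\xi.$$
Thus $X_{n+1}\le\max\{X_n-\gamma',\gamma-\xi\}$. Since $X_0\le3/4$ and $\gamma'\ge3\gamma/4$, every load has $X_n\le\gamma-\xi$ for $n\ge J_0$.

For such $n$, kicks in the first window have no effect, because the phases are at most $\gamma<\alpha$. In the last window, all reduced phases would stay in $(-1/4,0)$ unless kicked, because $X_n<\gamma'$. A kick must therefore occur by $t_{n+1}$. The first one applies $\iota$ to all loads, and later ones in that window have no effect.

Consequently the range $\ell_n$ of the numbers $X_n$ over the group satisfies $\ell_{n+1}\le r\ell_n+W$. Iterating gives the claim. ∎

### B. A layered design

Fix $K\ge2$, $\mu\ge1$ and $\eta_0>0$. We make the following choices in order. All constants are independent of $N$ and $w$.

*Base rates and types.* Choose $\gamma,\xi$ as in Lemma 1, and $v_1$, so that all $v_i=(1-\gamma)^{i-1}v_1$, $1\le i\le K$, lie in $I$ and $G(2\pi\mathrm iv_K)\ne0$.

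Layer $i$ has the reference type if $s_i=1$ and the mirrored type if $s_i=-1$. For a mirrored load we use the phase of its reflected state, which only shifts the origin of phase. Layer $i$ then behaves as a reference group driven by $s_i\omega$. Its response at rate $v_i$ is $\varphi_i=s_i\varphi(\cdot;v_i)$.

Let $x_i^*$ maximize $|\varphi_i|$, with maximum $a_i\le L$. Define $s_1=1$ and $s_{i+1}=\operatorname{sign}\varphi_i(x_i^*)$. By Assumption 3(ii), there is $0<\kappa\le\min_ia_i/4$ such that, for $i<K$,
$$s_{i+1}\varphi_i\ge-a_i+4\kappa\ \text{ on }\mathbb T,\qquad s_{i+1}\varphi_i(x)\le a_i-4\kappa\ \text{ if }\|x-x_i^*\|\ge\xi.\tag{10}$$

*Sizes and thresholds.* Choose positive $m_i$ with sum 1 and $\mu L\sum_{l>i}m_l\le\kappa m_i/2$ for $i<K$. Layer $i\ge2$ has $n_i=\lfloor m_iN\rfloor$ loads, and layer 1 has the remaining $n_1$. Its loads have threshold $\theta_1$, and those of layer $i+1$ have threshold $\theta_{i+1}$, where
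$$\delta=\kappa m_{K-1},\qquad\theta_1=\mu L+\delta,\qquad\theta_{i+1}=(a_i-2\kappa)m_i.$$
We have $2\kappa m_i\le\theta_{i+1}\le Lm_i$ and $\delta\le\kappa m_i$ for $i<K$. Hence the thresholds strictly decrease and (5) holds.

*Tolerances.* Put $\chi=\delta/(20K)$, and choose:

- $\tau_0>0$ with $2\int_{\tau_0}^\infty|g|\le\chi/2$;
- $0<\eta\le\min\{\eta_0,1/20,\chi/L\}$ such that each $\varphi_i$ varies by at most $\chi$ over distances at most $2\eta$;
- the guard $\epsilon$ so that $2p/(1-r)\le\eta/4$;
- $J$ with $r^{J-J_0}\le\eta/8$, and $\tau_1=\tau_0+(J+1)/v_K$;
- mean-zero trigonometric polynomials $\psi_i$ with $|\psi_i-\varphi_i|\le\chi$, a positive common multiple $Q$ of their frequencies, and a bound $\Psi$ on the sum of the moduli of the coefficients of each;
- $\tau_2\ge1$, large in terms of the preceding choices, as specified in Lemma 3.

*Bands.* The rates of layer $i$ will lie in $[v_i,v_i+W_i]\subset I$. We take every $W_i\le1$ small enough that:

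- $W_i<\xi v_K$ and $W_i\le(1-r)v_K\eta/8$;
- $|\varphi(\cdot;\nu)-\varphi(\cdot;v_i)|\le\chi/4$ on band $i$;
- $G(2\pi\mathrm i\nu)$ is within $10\%$ of $G(2\pi\mathrm iv_K)$ on band $K$.

The bands are then disjoint. Starting from $H_0=0$, choose $W_1,H_1,W_2,H_2,\dots$ in turn so that also
$$W_i(4QH_{i-1}+\tau_1+\tau_2)\le\eta/4,\qquad H_i\ge H_{i-1}+\tau_1,\qquad W_iH_i\ge2\Psi/\chi.\tag{11}$$

For the rest of Parts B and C, $N$ is large. We consider only times $t\ge t_*$, where from $t_*$ on all temperatures are in their bands and $|e^{At}z(0)|\le\chi$. Then $|\omega|\le L+\chi<\theta_1$, so layer 1 is free.

Write $\langle\cdot\rangle_i$ for the average over layer $i$. If that layer is free on $[t-\tau_0,t]$, then (9) gives
$$|\omega_i(t)-m_i\langle\varphi_i(x_j(t))\rangle_i|\le\chi.\tag{12}$$
We say that layer $i<K$ *leads* at $t$ if it is free on $[t-\tau_0,t]$ and $|\omega_0(t)+\dots+\omega_{i-1}(t)|\le\delta/4$.

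**Lemma 2.** (i) If layer $i$ leads at $t$, then $s_{i+1}\omega(t)>-\theta_{i+1}$.

(ii) Suppose layer $i$ has width at most $3\eta/2$ at time $t$ and leads throughout $[t+\tau_0,t+\tau_1]$. Then layer $i+1$ has width at most $\eta/4$ at some time in that interval.

*Proof:* When layer $i$ leads, (8) and (12) give
$$|\omega-m_i\langle\varphi_i(x_j)\rangle_i|\le\delta/4+\chi+\kappa m_i/2\le\kappa m_i.$$
Part (i) follows from (10).

In (ii), the phases of layer $i$ stay within $2\eta$ of a point $x$ rotating at speed $v_i$, by (11). Hence $|\omega-m_i\varphi_i(x)|<2\kappa m_i$ on the interval.

The point $x$ passes through $x_i^*$ at $J+1$ times in the interval, spaced by $1/v_i$. At these times $s_{i+1}\omega>\theta_{i+1}$. By (10), $s_{i+1}\omega<\theta_{i+1}$ whenever $\|x-x_i^*\|\ge\xi$. Lemma 1(ii), with $v=v_i$, now gives width at most $\eta/8+\eta/8$. ∎

**Lemma 3.** There is $c_*>0$ such that, if layer $K$ has width at most $\eta$ at time $t$, then $\max_{[t,t+\tau_2]}|\omega|\ge c_*$.

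*Proof:* We may assume $|\omega|<\theta_K$ on the interval, so that all loads are free. Average $\omega(t+s)e(-v_Ks)$ over $0\le s\le\tau_2$, using (9) and (3).

The term $\omega_0$ and the error in (9) contribute $O(1/\tau_2)$. Apart from the first harmonics of layer $K$, every frequency $n\nu_j$ differs from $v_K$ by at least $\gamma v_K$. The coefficients are absolutely summable, so these terms also contribute $O(1/\tau_2)$. The constants here do not depend on the $W_i$.

What remains is the average over $s$ of
$$\frac{s_Kq_1}{N}\sum_{j\in\mathcal N_K}G(2\pi\mathrm i\nu_j)\,e\big(x_j(t)+(\nu_j-v_K)s\big).$$
By (11), the arguments of $e$ lie in an arc of length $2\eta\le1/10$. With $\beta=|q_1G(2\pi\mathrm iv_K)|>0$, this average therefore has modulus at least
$$\frac{n_K}{N}\Big(1-\frac1{10}-\frac\pi{10}\Big)\beta\ge\frac{m_K\beta}{2}.$$
Fix $\tau_2$ so that the other contributions total at most $m_K\beta/4$, and take $c_*=\min\{\theta_K,m_K\beta/4\}$. ∎

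### C. Lower bounds

*Proof of Theorem 1:* Use the design with $K=2$ and $m=m_2$. Layer 1 leads at all times from $t_*+\tau_0$ on.

Give layer 1 rates that lie in the interior of its band and are linearly independent over $\mathbb Q$. By Kronecker's theorem, every forward orbit of the resulting rotation is dense in $\mathbb T^{n_1}$. So from each phase vector the width eventually falls below $\eta$.

At a fixed time this is an open condition on the initial phases and the rates. By compactness of $\mathbb T^{n_1}$, there are $R<\infty$ and an open neighborhood of the chosen rates, inside the band, on which it happens within time $R$ from every phase vector.

Let $U_N$ be the product of this neighborhood with $(v_2,v_2+W')^{n_2}$, where
$$W'=\min\{W_2,\ \eta/(2R+2\tau_1)\}.$$

Let $t\ge t_*+R+\tau_1$. Layer 1 has width below $\eta$ at some time in $[t-R-\tau_1,t-\tau_1]$. By Lemma 2(ii), layer 2 then has width at most $\eta/4$ at some time in $[t-R-\tau_1+\tau_0,t]$. By Lemmas 2(i) and 1(i), its width at $t$ is at most
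$$\eta/4+W'(R+\tau_1)\le\eta.$$
This proves (i), and Lemma 3 gives (ii). ∎

*Proof of Theorem 3:* Use the design with $K$ layers. We arrange the rates of layer $i<K$ in a comb that rephases with period $P_i$. Each rephasing will reset layer $i+1$.

**Step 1: the rates.** Let $b$ be a multiple of $Q$ that exceeds a sufficiently large constant, and put $P_i=b^{K-i}$ for $0\le i\le K$. The numbers of teeth are $F_K=1$ and $F_i=\lfloor W_iP_i/2\rfloor$ for $1<i<K$. For layer 1 we consider two cases, one of which is selected in Step 5.

- *Case A:* $W_1P_1/4\le n_1\le W_1P_1/2$. We put $F_1=n_1$.
- *Case B:* $P_1\le\eta n_1$. We put $F_1=\lfloor W_1P_1/2\rfloor$.

In both cases $P_1\le4N/W_1$, and $F_i\ge W_iP_i/4$ for all $i$. Since $b$ is large, $F_i\le\eta n_i$, except for layer 1 in Case A.

Let $\Lambda=32/(\eta\min_iW_i)$, and let $R$ be the least multiple of $P_1$ that is at least $\Lambda Nb$. Then $P_0\le R\le2\Lambda Nb$.

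Number the loads of layer $i$ from $0$ to $n_i-1$. Write the number of load $j$ as $f_j+d_jF_i$, with integers $0\le f_j<F_i$ and $d_j\ge0$, and set
$$\nu_j=v_i+\rho+\frac{f_j}{P_i}+\frac{d_j}{R},\qquad 0<\rho<\min_lW_l/4.$$
The choice of $\Lambda$ gives
$$\frac{d_j+1}{R}\le\frac{2N}{F_iR}\le\frac{\eta}{4P_{i-1}}.\tag{13}$$
So the rates lie in their bands and differ pairwise by at least $1/R$. They are $w$-separated if $2\Lambda bw\le1$. Only countably many values of the common shift $\rho$ make some ratio rational, and we avoid them. Thus Assumption 2 holds.

Take any initial condition with temperatures in their bands, $\sup_{t\ge0}|e^{At}z(0)|\le\chi$, and layer 1 of width at most $\eta/2$. These initial conditions contain a nonempty open set, and they allow $t_*=t_s=0$.

**Step 2: the induction.** In Case A let $\mathcal T=[0,\infty)$. In Case B let $\mathcal T$ be any of the intervals $[nR,nR+P_0]$, $n=0,1,\dots$. In both cases $\mathcal T$ starts at a multiple of $P_1$.

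Define the *residual phases* of layer $i$ by $y_j(t)=x_j(t)-f_jt/P_i$. Put $E_0=\emptyset$ and
$$E_i=\{t:\operatorname{dist}(t,(P_i/Q)\mathbb Z)<H_i\},\qquad1\le i<K.$$
For large $b$, the intervals forming $E_i$ have disjoint closures. Their centers are multiples of $P_{i+1}$, and $E_{i-1}\subset E_i$. We prove the following for $i=1,\dots,K$.

> $(\mathrm I_i)$ On $\mathcal T\setminus E_{i-1}$ we have $|\omega|<\theta_i$, and the residual phases of layer $i$ have width at most $\eta$.

Layer 1 is free, so
$$y_j(t)=x_j(0)+(v_1+\rho)t+d_jt/R.$$
In Case A all these $d_j$ vanish. In Case B, (13) shows that the last term lies in $[0,\eta/4]$ modulo 1 on $\mathcal T$. This proves $(\mathrm I_1)$. Now assume $(\mathrm I_1),\dots,(\mathrm I_i)$ for some $i<K$.

**Step 3: layer $i$ is quiet between echoes.** Let $t\in\mathcal T\setminus E_i$. By (11), $[t-\tau_0,t]\subset\mathcal T\setminus E_{i-1}$, so (12) applies.

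Fix one residual phase $y$ of layer $i$ at time $t$. We make three changes to the average in (12):

- replace each $x_j$ by $y+f_jt/P_i$;
- discard the last incomplete block of $F_i$ consecutively numbered loads, if there is one;
- replace $\varphi_i$ by $\psi_i$.

Each change costs at most $\chi$. For the second, this holds because at most $\eta n_i$ loads are discarded and $\eta L\le\chi$.

Every frequency $n$ of $\psi_i$ divides $Q$, so $\|nt/P_i\|\ge H_i/P_i$. Summing geometric series gives
$$\Big|\frac1{F_i}\sum_{f=0}^{F_i-1}\psi_i(y+ft/P_i)\Big|\le\frac{\Psi P_i}{2F_iH_i}\le\frac{2\Psi}{W_iH_i}\le\chi.$$
Thus $|\omega_i|\le5\chi$ on $\mathcal T\setminus E_i$. In the same way, $|\omega_l|\le5\chi$ on $\mathcal T\setminus E_l$ for $1\le l<i$.

On $\mathcal T\setminus E_i$ it follows that
$$|\omega|\le\delta/4+\kappa m_i/2<\theta_{i+1},$$
which is the first half of $(\mathrm I_{i+1})$. It also follows that layer $i$ leads at every $t$ with $[t-\tau_0,t]\subset\mathcal T\setminus E_{i-1}$.

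**Step 4: each full echo resets layer $i+1$.** Fix $t\in\mathcal T\setminus E_i$, and let $t^\circ$ be the largest multiple of $P_i$ below $t$. Then $t^\circ\in\mathcal T$ and
$$t^\circ+H_i\le t\le t^\circ+P_i-H_i.$$
So layer $i$ leads on $[t^\circ+H_{i-1}+\tau_0,t]$. By Lemma 2(i), Lemma 1(i) applies to layer $i+1$ on this interval.

At time $t^\circ+H_{i-1}$, the phases of layer $i$ have width at most $\eta+W_iH_{i-1}\le3\eta/2$. By Lemma 2(ii), layer $i+1$ has width at most $\eta/4$ at some time in $[t^\circ+H_{i-1}+\tau_0,t^\circ+H_i]$, whatever its earlier history.

Abbreviate $H=H_i$, $W=W_{i+1}$ and $t_n=t^\circ+nP_i/Q+H$. Then $t\in[t_n,t_{n+1}-2H]$ for some $0\le n<Q$. At $t_0$, layer $i+1$ has width at most $\eta/4+HW$.

For $k<n$, the layer is free on $[t_k,t_{k+1}-2H]$ by Step 3. Since $P_i/Q$ is a multiple of $P_{i+1}$, the phase advance of load $j$ over this interval is, modulo 1 and up to a common term,
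$$\frac{d_jP_i}{QR}-2H(\nu_j-v_{i+1}).$$
By (13), this adds at most $\eta/(4Q)+2HW$ to the bound on the width. Crossing $[t_{k+1}-2H,t_{k+1}]$ adds at most $2HW$, by Lemma 1(i).

At $t_n$, passing to residual phases adds at most $HW$. Free motion from $t_n$ to $t$ then adds at most $\eta/(4Q)$. The residual width at $t$ is therefore at most
$$\eta/4+4QHW+\eta/4\le\eta$$
by (11). All intermediate bounds are below $1/4$, as Lemma 1(i) requires. This proves $(\mathrm I_{i+1})$.

**Step 5: conclusion.** In layer $K$ the residual phases equal the phases. Every closed interval of length $2H_{K-1}$ contains a point outside $E_{K-1}$. By $(\mathrm I_K)$ and Lemma 3, inequality (6) holds with amplitude $c_*$ and $\hat\tau=2H_{K-1}+\tau_2$ on the set
$$\mathcal Z=[0,\infty)\ \text{ in Case A},\qquad \mathcal Z=\bigcup_{n\ge0}[nR,nR+P_0/2]\ \text{ in Case B}.$$

It remains to choose $b$. Put $c_1=W_1(2\Lambda)^{1-K}/4$.

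Suppose $Nw^{K-1}\le c_1$. For large $N$ there is a large multiple $b$ of $Q$ with $2n_1/W_1\le b^{K-1}\le4n_1/W_1$. This is Case A, and $2\Lambda bw\le1$.

Otherwise, fix $0<c_2\le1/(2\Lambda)$ with $c_2^{K-1}\le c_1\eta m_1$. For small $w$ there is a large multiple $b$ of $Q$ in $[c_2/(2w),c_2/w]$. Then $P_1\le c_2^{K-1}N/c_1\le\eta n_1$. This is Case B, and again $2\Lambda bw\le1$. Moreover,
$$P_0\gtrsim w^{-K},\qquad P_0/R\gtrsim1/(Nw^{K-1}).$$
Parts (i) and (ii) follow.

For $h\ge2\hat\tau$, the peak bound and Fubini's theorem give $\int_0^h\omega^2\gtrsim|\mathcal Z\cap[0,h/2]|$. This measure equals $h/2$ in Case A. In Case B it is at least $\max\{\min(h,P_0)/2,\ hP_0/(4R)\}$. In both cases it is $\gtrsim\mathcal E_K(N,w,h)$, which proves (iii). ∎

### D. Upper bound

We use the mean value inequality of Montgomery and Vaughan [12]. If the real numbers $\xi_j$ differ pairwise by at least $\Delta>0$, then for every interval $\mathcal J$ and all complex $c_j$,
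$$\int_{\mathcal J}\Big|\sum_jc_j\,e(\xi_jt)\Big|^2dt\le(|\mathcal J|+\Delta^{-1})\sum_j|c_j|^2.\tag{14}$$

*Proof of Theorem 2:* As in [1], we treat the loads in decreasing order of threshold. We first partition them into $K$ possibly empty layers such that
$$\theta_j\ge\frac\delta2+\frac LN\sum_{l\in\mathcal N_i\cup\dots\cup\mathcal N_K}\zeta_l\qquad(j\in\mathcal N_i).\tag{15}$$
If there are at most $K$ threshold values, group the loads by value.

In the other case, put $\beta_j=(L/N)\sum_{\theta_l\le\theta_j}\zeta_l\in(0,L]$. Group the loads by $\lceil2\beta_j/\delta\rceil$, in decreasing order. The second term on the right of (15) is then the largest $\beta_l$ in layer $i$. This is at most $\beta_j+\delta/2$, so (5) implies (15).

Suppose layer $i$ is free on an interval $\mathcal J$. Apply (14) to each harmonic in (3), with $\Delta=w/N$, and sum using Minkowski's inequality. The error in (9) is square integrable, so
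$$\int_{\mathcal J}\omega_i^2\lesssim\frac1w+\frac{|\mathcal J|}N.\tag{16}$$

The bound $\int_t^{t+h}\omega^2\lesssim h$ follows from (8). For the other bound we may round $h$ up to an integer and split $[t,t+h]$ into unit cells. Put $\Omega_i=\omega_1+\dots+\omega_i$ and $Y_i=\int_t^{t+h}\Omega_i^2$, with $\Omega_0=0$.

Call a cell *active* for layer $i$ if $|\omega|$ reaches a threshold of that layer in it. By (8), (15) and $|\omega_0|\le\delta/4$, this requires $|\Omega_{i-1}|\ge\delta/4$ somewhere in the cell. By the peak bound, there are $O(Y_{i-1})$ active cells.

The other cells form $O(1+Y_{i-1})$ intervals on which layer $i$ is free. Using (8) on the active cells and (16) on these intervals, we obtain
$$Y_i\lesssim\frac{1+Y_{i-1}}w+\frac hN.$$
By induction, $Y_K\lesssim w^{-K}+h/(Nw^{K-1})$. Finally, $\int_{t_s}^\infty\omega_0^2\lesssim1$. ∎

*Proof of Corollary 1:* Let $h=\bar c\,w^{-K}$, with $\bar c\ge\hat\tau$. If the interval contains no subinterval of the required kind, the peak bound gives $\int\omega^2\gtrsim h$ over it. Theorem 2 gives $\int\omega^2\lesssim h/\bar c$. Neither implied constant depends on $\bar c$, so the two bounds are incompatible when $\bar c$ is large. ∎
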